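\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{Learning from Heterogeneous Label Proportions\\ via Bag-Size Contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting individual labels from group averages is an old problem in statistics. Sharp agnostic guarantees have been obtained for learning from label proportions, but they require all bags to be drawn from the same distribution. We settle the case in which each bag is drawn from its own unobserved distribution, independently of its size. Our estimators contrast bags of different sizes. For every class of VC dimension $d\ge3$ and all bag sizes $k_1,\dots,k_n\ge2$, the minimax excess risk is $\min\{1,\sqrt{d/N}\}$ up to universal constants, where $N$ is $n$ times the variance of the inverse sizes $1/k_j$. We also determine the rate, up to one logarithmic factor, for every value of the best error in the class, and attain it without knowing that value. With a common size $k$, the optimal approximation factor is of order $\sqrt k$, however many bags are observed. With unequal sizes, the learning curve can pass through a phase in which it decays as $n^{-1/5}$.
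\end{abstract}

\section{Introduction}\label{sec:intro}

Labels are often released only as averages over groups, while decisions concern individuals. An election office reports vote shares by precinct; a health agency reports diagnosis rates by district; an advertising platform reports conversion rates by campaign. In each case the groups differ systematically from one another. It has been known since \citet{robinson} that such differences can make an association between group averages very unlike the association between individuals. A variance-components account of this \emph{ecological fallacy} is given by \citet{steel}.

In machine learning the task is called learning from label proportions (LLP), and the groups are called bags. One line of work lets the bags differ in their class priors, while the class-conditional distributions stay fixed \citep{quadrianto,scott}. Another assumes that all instances in all bags are i.i.d., and obtains distribution-free guarantees. These include unbiased risk estimates \citep{easy}, optimistic rates for VC classes \citep{li}, nearly optimal dependence on the bag size \citep{busa}, and extensions to general losses and unequal sizes \citep{applebaum}. Graph-structured generalizations of bags \citep{chen} and computational hardness \citep{saket} have been studied as well.

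A model for bags that differ in arbitrary ways was put forward by \citet[Section~6.2]{yu}: first a distribution is drawn for the bag, and then the instances are drawn i.i.d.\ from it. Their guarantees on individual labels apply to a classifier that already fits the proportions well, and require either nearly pure bags or that the classifier match the class prior of every component. To our knowledge, it has remained open whether agnostic learning is possible in this model, and at what rate. We answer both questions. The information needed to remove the ecological bias lies in the \emph{variation of the bag sizes}, and we quantify it with matching upper and lower bounds for every list of sizes.

Section~\ref{sec:background} sets up the model and relates it to anchor regression. Section~\ref{sec:method} defines two size-contrast estimators. Their rates and the matching lower bound are stated in Section~\ref{sec:analysis}. Section~\ref{sec:examples} evaluates the rate for several designs, and Section~\ref{sec:conclusion} lists what is left open. All proofs are in the supplementary material.

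\section{Background}\label{sec:background}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The class $\cH\subset\{0,1\}^{\mathcal X}$ has VC dimension $1\le d<\infty$. We take it to be countable, only to avoid questions of measurability.

\subsection*{From Random Bags to Heterogeneous Bags}

A \emph{population} consists of the law of a latent variable $Z$ and, for each value $z$, a distribution $P_z$ on $\mathcal X\times\{0,1\}$. Neither is restricted in any way.

\begin{condition}\label{cond:model}
The sizes $k_1,\dots,k_n\ge1$ are fixed. Independently for each $j\le n$, a copy $Z_j$ of $Z$ is drawn, and then $(X_{ji},Y_{ji})_{i\le k_j}$ are drawn i.i.d.\ from $P_{Z_j}$. The learner sees the $X_{ji}$ and the proportions $\bar Y_j=k_j^{-1}\sum_iY_{ji}$.
\end{condition}

Random sizes that are independent of the contents of the bags, as in \citet{yu}, are covered by conditioning on them. The i.i.d.\ model is the case of constant $Z$. For a fresh $Z$ and $(X,Y)\sim P_Z$, let $R(h)=\Pr(h(X)\ne Y)$ and $R^*=\inf_{h\in\cH}R(h)$. We study
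\[
\cE(L)=\inf_{\hat h}\ \sup_{\text{populations with }R^*\le L}\ \big\{\E R(\hat h)-R^*\big\},\qquad 0\le L\le1,
\]
where the learner $\hat h$ may be improper and randomized. Thus $\cE(0)$ is the realizable rate and $\cE(1)$ the agnostic rate. Throughout,
\[
u_j=\frac1{k_j},\qquad T=\sum_jk_j,\qquad \Lambda=\log(2T+1).
\]

\subsection*{Aggregation and Anchor Regression}

The residual $r=Y-h(X)$ is not observed, but its bag average $\bar r_j(h)=\bar Y_j-u_j\sum_ih(X_{ji})$ is. Conditional independence gives
\begin{equation}\label{eq:anchor}
k_j\,\E\bar r_j(h)^2=\E\big(r-\E[r|Z]\big)^2+\gamma\,\E\big(\E[r|Z]\big)^2\qquad\text{with }\gamma=k_j .
\end{equation}
The right side is the objective of anchor regression with anchor $Z$ \citep{rothenhausler}, in a nonlinear form as in \citet{shi}. At $\gamma=1$ it equals $R(h)$. Matching proportions in squared error therefore amounts to anchor regression at the wrong value of $\gamma$.

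For constant $Z$, the surplus $(k-1)(\E r)^2$ can be estimated and subtracted, which gives the debiased square loss of \citet{li}. For heterogeneous bags that correction leaves the bias $(k-1)\Var(\E[r|Z])$. We cannot regress on $Z$, since it is hidden. However, the objective is affine in $\gamma$, so bags of two sizes allow extrapolation to $\gamma=1$. Contrasts between group sizes have been used in econometrics to separate variance components, notably by \citet{graham}, and we do not claim this moment calculation as new. Our results show that it is optimal in the worst case among all learning rules, and show what should replace it when $R^*$ is small.

\section{Size-Contrast Risk Minimization}\label{sec:method}

We first give each bag a weight that depends only on the sizes and may be negative. We then minimize a weighted bag-level loss.

\subsection{Weighting Stage}

\subsubsection{Global contrast}
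Define the effective sample size
\begin{equation}\label{eq:N}
N=\min_{0\le\tau\le1/2}\ \sum_{j=1}^n(u_j-\tau)^2 .
\end{equation}
If all $k_j\ge2$, then $N$ is $n$ times the empirical variance of the $u_j$. In general $N\le n$, and $N=0$ exactly when all bags have a common size $k\ge2$.

Suppose $N>0$. Let $\tau_*=\sum_ju_j(1-u_j)/\sum_j(1-u_j)$, with $\tau_*=0$ if all $k_j=1$, and set
\[
w_j=\frac{(1-\tau_*)(u_j-\tau_*)}{\sum_l(u_l-\tau_*)^2},\qquad \widehat R(h)=\sum_jw_j\,\bar r_j(h)^2 .
\]

\begin{proposition}[Unbiasedness]\label{prop:unbiased}
For every population and every $h$, $\E\widehat R(h)=R(h)$. Moreover $\sum_jw_j^2\le1/N$ and $\max_j|w_j|\le1/N$.
\end{proposition}

\subsubsection{Local contrast}
An accurate classifier has small $|\bar r_j|$ in most bags. The contrast then needs to be exact only near zero, and flattening the loss elsewhere reduces its variance. We use the bounded loss $\psi(x)=x^2/(1+x^2)$ of \citet{geman}.

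Fix a scale $0<t\le1/2$. Call bag $j$ \emph{small} if $u_j>t$, and \emph{large} otherwise. For a large bag let $s_j=(u_j-\bar u)/t\in[-1,1]$, where $\bar u$ is the mean of $u_j$ over the large bags. Set
\[
w_j^t=\begin{cases}1,&j\text{ small},\\ s_j+s_j^2,&j\text{ large},\end{cases}
\qquad M_t=\sum_jw^t_j,\qquad
\widehat S_t(h)=\sum_jw_j^t\,\psi\Big(\frac{\bar r_j(h)}{\sqrt{200t}}\Big).
\]
Note that $M_t=\#\{\text{small bags}\}+\sum_{\text{large}}s_j^2$. The term $s_j$ forms the contrast, and the term $s_j^2$ compensates for the region where $\psi$ is not quadratic.

\subsection{Selection Stage}
The best scale depends on the unknown $R^*$. We therefore turn each criterion into an upper confidence bound for $R(h)$. With $D=(d+2)\Lambda$, let
\begin{equation}\label{eq:cert}
U_\eta(h)=\frac1{1-\eta}\Big(\widehat R(h)+\frac{18D}{\eta N}\Big),\qquad
V_t(h)=\frac{2000}{M_t}\Big(\widehat S_t(h)+288D\Big).
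\end{equation}
Here $\eta$ and $t$ range over $\{\frac12,\frac14,\frac18,\dots\}$, subject to $\eta N\ge1$, $t\ge1/(4T)$ and $M_t\ge1$. Let $\mathcal U$ be this list of functions. Its index set depends only on the sizes, and $|\mathcal U|\lesssim\Lambda$. The constants have not been optimized.

\subsection{Size-Contrast Estimators}
\paragraph{Global estimator}
The estimator $\hat h_{\rm G}$ minimizes $\widehat R$ over $\cH$. It has no tuning parameter.

\paragraph{Adaptive estimator}
The estimator $\hat h_{\rm A}$ minimizes $\min_{U\in\mathcal U}U(h)$ over $\cH$.

\medskip\noindent
Both minima exist, because each criterion takes finitely many values on a given sample. If $N=0$, respectively if $\mathcal U$ is empty, the estimator returns a fixed member of $\cH$.

\section{Analysis of Size-Contrast Estimators}\label{sec:analysis}

\subsection{Convergence rates}
The analogue of $N$ at scale $t$ is
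\begin{equation}\label{eq:I}
I(t)=\min_{0\le\tau\le t}\ \sum_{j=1}^n\min\Big\{1,\frac{(u_j-\tau)^2}{t^2}\Big\},\qquad 0<t\le\tfrac12 .
\end{equation}
The next lemma shows that the local contrast measures the risk up to a factor of order $t^{-1/2}$. It also shows that, despite the negative weights, its variance is controlled by its mean.

\begin{lemma}\label{lem:local}
Under Condition~\ref{cond:model}, let $S_t(h)=\E\widehat S_t(h)$, and let $\xi_j(h)$ be the $j$th summand of $\widehat S_t(h)$. Then $M_t\ge I(t)$, and for every $h$,
\[
\frac{M_tR(h)}{1000}\le S_t(h)\le\frac{M_tR(h)}{\sqrt t},\qquad \sum_j\E\xi_j(h)^2\le8S_t(h).
\]
\end{lemma}

Our rate function is
\begin{equation}\label{eq:rho}
\rho(L,d)=\min\bigg\{1,\quad \sqrt{\frac{Ld}N}+\frac dN,\quad \inf_{0<t\le1/2}\Big(\frac L{\sqrt t}+\frac d{I(t)}\Big)\bigg\},
\end{equation}
where an expression with a zero denominator is read as $+\infty$.

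\begin{theorem}\label{thm:upper}
Under Condition~\ref{cond:model}, the following hold for every population.
\begin{itemize}
\item[(i)] $\E R(\hat h_{\rm G})-R^*\lesssim\min\{1,\sqrt{d/N}\}$.
\item[(ii)] $\E R(\hat h_{\rm A})-R^*\lesssim\rho(R^*,d\Lambda)$.
\end{itemize}
\end{theorem}

The second entry of \eqref{eq:rho} is the familiar optimistic rate for $N$ labelled examples. The third entry accepts an approximation factor $t^{-1/2}$ in return for the larger sample size $I(t)$.

\subsection{Identifiability and minimax optimality}
A learner sees much more than the second moments in \eqref{eq:anchor}. To show that the rest does not help, we use an exact equation for the whole likelihood.

Let $(X,Y)\in\{0,1\}^2$ have means $\mu,\nu$ and covariance $c$, and put $\theta=(\mu,\nu,c)$. For $k$ i.i.d.\ copies, let
\[
F_k(\theta)=F_k(\theta;a,b)=\Pr\nolimits_\theta\Big(\sum_iX_i=a,\ \sum_iY_i=b\Big).
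\]
This is a polynomial in $\theta$.

\begin{lemma}\label{lem:pde}
Let $\cL=\partial_\mu\partial_\nu+c\,\partial_c^2$. Then $\partial_cF_k=k^{-1}\cL F_k$ for all $k\ge1$ and all $a,b$.
\end{lemma}

This is a form of the classical hypergeometric equation for $2\times2$ tables \citep{gkz}, and a discrete counterpart of the Gaussian identity of \citet{plackett}. What matters here is that $k$ enters only through the factor $1/k$. A change of covariance \emph{within} bags can be cancelled exactly, at one size $1/\tau$, by a change of the mixing law \emph{between} bags. At another size $k$, what remains is proportional to $1/k-\tau$. This is the origin of \eqref{eq:N} and \eqref{eq:I}.

\begin{theorem}\label{thm:lower}
Under Condition~\ref{cond:model}, for every class of VC dimension $d\ge3$, all sizes $k_1,\dots,k_n$ and all $L\in[0,1]$, we have $\cE(L)\gtrsim\rho(L,d)$. Together with Theorem~\ref{thm:upper}, this gives
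\[
\cE(1)\asymp\min\big\{1,\sqrt{d/N}\big\}
\qquad\text{and}\qquad
\rho(L,d)\lesssim\cE(L)\lesssim\rho(L,d\Lambda)\le\Lambda\,\rho(L,d).
\]
\end{theorem}

In particular, agnostic learning is impossible with a single size $k\ge2$, and it is possible as soon as any two distinct sizes occur often enough. When all $k_j=1$, we have $N=n/4$ and $I(t)=n$, and $\rho$ is the usual supervised rate.

\section{Worked Examples}\label{sec:examples}

\subsection{Bags of equal or comparable size}

\begin{corollary}\label{cor:rates}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If all $k_j=k$, then $\rho(L,d)\asymp\min\{1,\sqrt k\,L+d/n\}$.
\item[(ii)] If all $k_j\in[k,2k]$ and $N>0$, then
\[
\rho(L,d)\asymp\min\bigg\{1,\ \frac dn+\min\Big\{\sqrt k\,L,\ \ L^{4/5}\Big(\frac dN\Big)^{1/5},\ \ \sqrt{\frac{Ld}N}\Big\}\bigg\}.
\]
\end{itemize}
\end{corollary}

\paragraph{The optimal approximation factor}
With a common size $k$, Theorem~\ref{thm:upper} gives $\E R(\hat h_{\rm A})\lesssim\sqrt kR^*+d\Lambda/n$. By Theorem~\ref{thm:lower}, no learner improves the factor $\sqrt k$ by more than a constant, even as $n\to\infty$. In the realizable case, heterogeneity and aggregation cost at most a logarithmic factor relative to $n$ labelled examples.

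\paragraph{A learning curve with four phases}
Let half of the bags have size $k$ and half have size $k+1$, so that $N=n/(2k(k+1))^2$. For $0<L\le1/\sqrt k$ the rate is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Number of bags & Order of $\rho(L,d)$\\ \hline
$d\le n\le d/(\sqrt kL)$ & $d/n$\\
$d/(\sqrt kL)\le n\le dk^{3/2}/L$ & $\sqrt k\,L$\\
$dk^{3/2}/L\le n\le dk^4/L$ & $L^{4/5}(dk^4/n)^{1/5}$\\
$n\ge dk^4/L$ & $k^2\sqrt{Ld/n}$\\ \hline
\end{tabular}
\end{center}

\subsection{Choosing the bag sizes}
Suppose that a data holder may choose the sizes, but must keep every $k_j\ge k\ge2$. Taking $\tau=1/(2k)$ in \eqref{eq:N} shows that $N\le n/(4k^2)$ for every such design. Using the sizes $k$ and $2k$ equally often gives $N=n/(16k^2)$. Hence, for $\varepsilon$ below a universal constant,
\[
n\asymp dk^2/\varepsilon^2
\]
bags are necessary and sufficient for excess risk $\varepsilon$ under the best design. For i.i.d.\ bags and finite classes, \citet{busa} need a number of bags that is only logarithmic in $k$. For classes with $\log|\cH|\asymp d$, heterogeneity therefore raises the number of bags by at least a factor $k^2$, up to logarithms.

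\section{Conclusion}\label{sec:conclusion}
We have determined the distribution-free rate of binary LLP with conditionally i.i.d.\ bags, for every list of sizes. The agnostic rate and the approximation factor are sharp up to constants. The full dependence on $L$ is sharp up to the factor $\Lambda$, which we have not removed. The lower bound requires $d\ge3$, and the results make no claim of computational efficiency. The contrasts rely on the sizes being independent of the latent variable. It would be useful to know how the rate degrades under limited dependence between the two.

\clearpage
\appendix
\begin{center}
\LARGE Supplementary Material
\end{center}

\section{Proofs and derivations}

We use the following properties of $I$. It is nonincreasing, because a larger $t$ enlarges the range of $\tau$ and shrinks every summand. It is continuous, as one sees by writing $\tau=tx$ with $x\in[0,1]$. Finally,
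\begin{equation}\label{eq:Ifacts}
I(t)\le n,\qquad I(t)=n\ \text{ if }t\le\tfrac12\min_ju_j,\qquad N\le I(\tfrac12)\le4N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first prove the statements about the two contrasts, and then a uniform deviation bound.

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
The number $\tau_*$ is zero or a weighted mean of those $u_j$ with $k_j\ge2$. So $\tau_*\in[0,\frac12]$, and $N_*:=\sum_j(u_j-\tau_*)^2\ge N$. This gives both bounds on the weights.

By the choice of $\tau_*$, $\sum_jw_j(1-u_j)=0$. Since $u_j-\tau_*=(1-\tau_*)u_j-\tau_*(1-u_j)$, it follows that $N_*=(1-\tau_*)\sum_j(u_j-\tau_*)u_j$, that is, $\sum_jw_ju_j=1$. By \eqref{eq:anchor},
\[
\E\bar r_j(h)^2=u_jR(h)+(1-u_j)\,\E(\E[r|Z])^2 .
\]
Multiply by $w_j$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Taking $\tau=\bar u$ in \eqref{eq:I}, or $\tau=0$ if no bag is large, gives $M_t\ge I(t)$.

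Put $\delta=\sqrt{200t}\le10$. Fix $h$ and a value $z$ of the latent variable, and let $r_1,r_2,\ldots\in\{-1,0,1\}$ be i.i.d.\ residuals under $P_z$. Write $m$ and $v$ for their mean and variance, and let
\[
e=m^2+v=\E|r_1|,\qquad A_k=\frac1k\sum_{i\le k}r_i,\qquad g_k=\E\psi(A_k/\delta).
\]
All $Z_j$ have the same law. Hence $S_t(h)$ and $R(h)$ are the averages over $z$ of $\sum_jw_j^tg_{k_j}$ and of $e$. Since $\psi^2\le\psi$, the sum $\sum_j\E\xi_j^2$ is at most the average of $\sum_j(w_j^t)^2g_{k_j}$. It therefore suffices to prove the inequalities for fixed $z$, separately for the small and the large bags. From $\psi(x)\le|x|/2$ we get
\begin{equation}\label{eq:gup}
g_k\le e/(2\delta)\qquad\text{for all }k.
\end{equation}

\emph{Small bags.} Let $k<1/t$ and $a=\E A_k^2=m^2+v/k\ge e/k$. As $|r_1-m|\le2$,
\[
\E A_k^4\le8m^4+8\Big(\frac{3v^2}{k^2}+\frac{4v}{k^3}\Big)\le24a^2+\frac{32a}{k^2}.
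\]
The Cauchy--Schwarz inequality gives $a^2\le g_k\,(\delta^2a+\E A_k^4)$. With $\delta^2\le200/k$, we obtain
\[
g_k\ge\frac{ka}{232+24ka}\ge\frac e{232+24e}\ge\frac e{256}.
\]
With \eqref{eq:gup} and $w_j^t=1$, this gives all three inequalities for the small bags.

\emph{Large bags.} In this part, sums over $j$ and $l$ run over the $n'$ large bags. Let $M'=\sum_js_j^2$. If $M'=0$, these bags contribute nothing. Otherwise let $\bar g=\sum_js_j^2g_{k_j}/M'$.

The function $\sqrt\psi$ is increasing and concave in $|x|$ and vanishes at $0$, so it is subadditive. Hence $\psi(x+y)\le2\psi(x)+2\psi(y)$. For $k,k'\ge1/t$ we have $\E(A_k-A_{k'})^2=v|1/k-1/k'|\le vt$, and therefore $g_k\le2g_{k'}+v/100$. This also holds for $k=\infty$, with $A_\infty=m$. Averaging over $k'=k_j$ gives
\begin{equation}\label{eq:gcomp}
g_k\le2\bar g+v/100\qquad\text{for }1/t\le k\le\infty.
\end{equation}

Next consider the slope of $\delta^2g_k$ as a function of $1/k$, namely
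\[
\beta_k=\delta^2k(k+1)(g_k-g_{k+1}).
\]
The increment $\Delta_k=A_k-A_{k+1}$ satisfies $|\Delta_k|\le2/(k+1)$ and $\E\Delta_k^2=v/(k(k+1))$. By exchangeability, $\E[\Delta_k|A_{k+1}]=0$. Taylor's formula at $A_{k+1}$ therefore yields
\[
\beta_k=\tfrac12k(k+1)\,\E\big[\Delta_k^2\,\psi''(\zeta/\delta)\big]
\]
for some $\zeta$ between $A_k$ and $A_{k+1}$. Direct computation gives $\psi''=(2-8\psi)(1-\psi)^2$, so $2-12\psi\le\psi''\le2$. Also $\psi(\zeta/\delta)\le\psi(A_k/\delta)+\psi(A_{k+1}/\delta)$. Using \eqref{eq:gcomp}, for all $k\ge1/t$,
\begin{equation}\label{eq:slope}
v\ \ge\ \beta_k\ \ge\ v-24(g_k+g_{k+1})\ \ge\ v/2-96\bar g .
\end{equation}

By telescoping, $g_{k_j}-g_{k_l}$ equals $(u_j-u_l)/\delta^2=(s_j-s_l)/200$ times a convex combination of such $\beta_k$. Since $\sum_js_j=0$, we have $\frac1{2n'}\sum_{j,l}(s_j-s_l)^2=M'$ and
\[
\sum_js_jg_{k_j}=\frac1{2n'}\sum_{j,l}(s_j-s_l)(g_{k_j}-g_{k_l})=\frac{M'\bar\beta}{200},
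\]
where $v/2-96\bar g\le\bar\beta\le v$ by \eqref{eq:slope}. Thus $G:=\sum_jw_j^tg_{k_j}=M'(\bar\beta/200+\bar g)$ satisfies
\begin{equation}\label{eq:G}
M'\Big(\frac v{400}+\frac{\bar g}2\Big)\le G\le M'\Big(\frac e{200}+\frac e{2\delta}\Big)\le\frac{M'e}{\sqrt t}.
\end{equation}
By \eqref{eq:gcomp} with $k=\infty$, $m^2\le101\,\psi(m/\delta)\le202\bar g+1.01v$. So $e\le202\bar g+2.01v$, and \eqref{eq:G} gives $G\ge M'e/1000$. Finally $(w_j^t)^2\le4s_j^2$, so $\sum_j(w_j^t)^2g_{k_j}\le4M'\bar g\le8G$.
\end{proof}

The next lemma is an offset symmetrization bound in the manner of \citet{liang}. We include a proof because the summands are signed and not identically distributed.

\begin{alemma}\label{lem:dev}
Let $\xi_j(h)$ be a function of $\bar r_j(h)$ with $|\xi_j(h)|\le b$, and let $\Sigma(h)=\sum_j\E\xi_j(h)^2$. For $0<\lambda\le1/b$ there is a random variable $\Gamma\ge0$ with $\E\Gamma\le6\lambda^{-1}(2T+1)^{-2}$ such that, for all $h\in\cH$,
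\[
\sum_j\big(\E\xi_j(h)-\xi_j(h)\big)\le3\lambda\Sigma(h)+\frac{6D}\lambda+\Gamma .
\]
\end{alemma}

\begin{proof}
For any $\lambda>0$, let $A=\sup_h\sum_j\{\E\xi_j-\xi_j-\lambda(\xi_j^2+\E\xi_j^2)\}$. Take an independent copy $\xi_j'$ built from new bags of the same sizes, and independent uniform signs $\epsilon_j$. Jensen's inequality and the exchange of each bag with its copy give
\[
\E e^{\lambda A}\le\E\sup_h\exp\Big(\sum_j\big\{\lambda\epsilon_j(\xi_j'-\xi_j)-\lambda^2(\xi_j^2+\xi_j'^2)\big\}\Big).
\]
Condition on both samples. By Sauer's lemma, $\cH$ has at most $(2T+1)^d$ restrictions to their $2T$ instances. Each restriction contributes at most $1$ in expectation over the signs, because $\cosh(\lambda(x'-x))\le e^{\lambda^2(x^2+x'^2)}$. So $\E e^{\lambda A}\le(2T+1)^d$, and
\[
\E(A-D/\lambda)_+\le\lambda^{-1}\E e^{\lambda A-D}\le\lambda^{-1}(2T+1)^{-2}.
\]
Let $A'$ be the same quantity for the summands $-\xi_j^2$ and the parameter $1/(3b^2)$. Since $\xi_j^4\le b^2\xi_j^2$, we have $\sum_j\xi_j^2\le2\Sigma+\frac32A'$ for all $h$. Consequently
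\[
\sum_j(\E\xi_j-\xi_j)\le3\lambda\Sigma+A+\tfrac32\lambda A'.
\]
Take $\Gamma=(A-D/\lambda)_++\frac32\lambda(A'-3b^2D)_+$ and use $\lambda b^2\le1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) We may assume $N>0$. Proposition~\ref{prop:unbiased}, symmetrization, and the contraction principle for the $2$-Lipschitz map $x\mapsto x^2$ on $[-1,1]$ \citep{lt} give
\[
\E R(\hat h_{\rm G})-R^*\le\E\sup_h(R-\widehat R)(h)\le4\,\E\sup_h\sum_j\epsilon_jw_j\bar r_j(h)\le4\,\E\sup_h\sum_j\epsilon_jw_jh(X_{j1}).
\]
For the last step, write each bag average as an expectation over a uniform index and apply Jensen's inequality. The labels contribute a term of mean zero that does not depend on $h$.

Under any probability measure, the $L_2$ covering numbers of $\cH$ at radius $\varepsilon\le1$ are at most $(C/\varepsilon)^{Cd}$ \citep{haussler}. Apply this to the measure with masses $w_j^2/\|w\|_2^2$ at the points $X_{j1}$. Dudley's entropy integral \citep{lt} then bounds the last expectation by $C\|w\|_2\sqrt d\le C\sqrt{d/N}$.

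(ii) Apply Lemma~\ref{lem:dev} to $\xi_j=w_j\bar r_j^2$, with $b=1/N$ and $\lambda=\eta N/3$. Here $\Sigma(h)\le R(h)/N$, because $\E\bar r_j^4\le\E|\bar r_j|\le R(h)$. This gives
\[
(1-\eta)R(h)\le\widehat R(h)+18D/(\eta N)+\Gamma_\eta .
\]
Apply it also to the summands of $\widehat S_t$, with $b=2$ and $\lambda=1/48$. By Lemma~\ref{lem:local},
\[
M_tR(h)/2000\le S_t(h)/2\le\widehat S_t(h)+288D+\Gamma'_t .
\]
Recall that $\eta N\ge1$, $M_t\ge1$ and $|\mathcal U|\lesssim\Lambda$. Adding the rescaled remainders gives a single $\Gamma\ge0$, with $\E\Gamma\lesssim\Lambda/T^2\le D/n$, such that $R(h)\le U(h)+\Gamma$ for all $h\in\cH$ and $U\in\mathcal U$. By the definition of $\hat h_{\rm A}$,
\begin{equation}\label{eq:oracle}
\E R(\hat h_{\rm A})\le\inf_{h\in\cH}\E U(h)+CD/n\qquad\text{for each }U\in\mathcal U.
\end{equation}
We compare this with the entries of $\rho(R^*,D)$. The excess risk is at most $1$, so only entries below $1/2$ need attention.

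For the second entry, we may thus assume $N\ge2D$. Let $\eta$ be the smallest power of $\frac12$ that is at least $\min\{\frac12,\sqrt{D/(R^*N)}\}$. Then $\eta N\ge1$. Since $N\le n$, \eqref{eq:oracle} bounds the excess risk by
\[
2\eta R^*+\frac{36D}{\eta N}+\frac{CD}n\lesssim\sqrt{\frac{R^*D}N}+\frac DN .
\]
For the third entry, take any $t$ with $I(t)\ge1$. By \eqref{eq:Ifacts} we may assume $t\ge1/(2T)$. Let $t'\in(t/2,t]$ be a power of $\frac12$. Then $M_{t'}\ge I(t')\ge I(t)$, so $V_{t'}\in\mathcal U$. Lemma~\ref{lem:local} and \eqref{eq:oracle} give $\E R(\hat h_{\rm A})\lesssim R^*/\sqrt t+D/I(t)$. Since $D\le3d\Lambda$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The cell probabilities $p_{xy}=\Pr_\theta(X=x,Y=y)$ are
\[
p_{11}=\mu\nu+c,\quad p_{00}=(1-\mu)(1-\nu)+c,\quad p_{10}=\mu(1-\nu)-c,\quad p_{01}=(1-\mu)\nu-c .
\]
Let $\Theta\subset\mathbb R^3$ be the compact set on which all four are nonnegative. On $\Theta$ we have $F_k\ge0$ and $|c|\le\frac14$. Integrals are with respect to Lebesgue measure unless stated otherwise.

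\begin{proof}[Proof of Lemma~\ref{lem:pde}]
We have $\sum_{a,b}F_k(\theta;a,b)(1+x)^a(1+y)^b=G^k$, where $G=(1+\mu x)(1+\nu y)+cxy$. Since $\partial_cG=\partial_\mu\partial_\nu G=xy$ and $\partial_\mu G\,\partial_\nu G=xy(G-cxy)$,
\[
\partial_\mu\partial_\nu G^k=k^2xy\,G^{k-1}-c\,k(k-1)x^2y^2G^{k-2}=k\,\partial_cG^k-c\,\partial_c^2G^k .
\]
Compare coefficients.
\end{proof}

The adjoint of $\cL$ is $\cL^*\Psi=\partial_\mu\partial_\nu\Psi+\partial_c^2(c\Psi)$. For $\tau\ge0$ and a smooth function $\Psi$ on $\mathbb R^3$ that vanishes outside $\Theta$, define
\[
\sigma_\tau[\Psi]=-\partial_c\Psi-\tau\cL^*\Psi .
\]
Integration by parts gives $\int f\sigma_\tau[\Psi]=\int\Psi\,(\partial_c-\tau\cL)f$ for every polynomial $f$. With Lemma~\ref{lem:pde}, this yields
\begin{gather}
\int F_k\,\sigma_\tau[\Psi]=\Big(\frac1k-\tau\Big)\int F_k\,\cL^*\Psi,\label{eq:key}\\
\int\sigma_\tau[\Psi]=\int\mu\,\sigma_\tau[\Psi]=\int\nu\,\sigma_\tau[\Psi]=0,\qquad
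\int p_{11}\,\sigma_\tau[\Psi]=(1-\tau)\int\Psi .\label{eq:moments}
\end{gather}

For probability measures $\Pi_+$ and $\Pi_-$ on $\Theta$, let $Q_k^\pm=\int F_k\,d\Pi_\pm$ be the laws of the two counts in a bag of size $k$. Let $R_\pm(g)$ be the risk of a rule $g:\{0,1\}\to\{0,1\}$ under $\Pi_\pm$, and let $R^*_\pm=\min_gR_\pm(g)$. The squared Hellinger distance satisfies
\begin{equation}\label{eq:hell}
H^2(Q,Q')=\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\le\sum\frac{(Q-Q')^2}{Q+Q'}\le2 .
\end{equation}
It is subadditive over product measures, and $H$ bounds the total variation distance. The following reduction is Assouad's argument \citep[Chapter~2]{tsybakov}.

\begin{alemma}\label{lem:assouad}
Suppose that
\begin{itemize}
\item[(a)] $R_+^*\le\ell$ and $R^*_-\le\ell$;
\item[(b)] $(R_+(g)-R^*_+)+(R_-(g)-R^*_-)\ge\Delta$ for every $g$;
\item[(c)] $\sum_jH^2(Q^+_{k_j},Q^-_{k_j})\le K$.
\end{itemize}
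If $d\ge3$, then $\cE(L)\gtrsim\Delta\min\{1,L/\ell,d/K\}$, where a ratio with zero denominator is $+\infty$.
\end{alemma}

\begin{proof}
Let $d'=\lfloor(d-1)/2\rfloor\ge d/4$. Take a shattered set consisting of a point $x_0$ and $d'$ pairs, and identify each pair with $\{0,1\}$. Let $q=\min\{1,L/\ell,d'/(4K)\}$.

For $\iota\in\{+,-\}^{d'}$ define a population as follows. With probability $1-q$, all instances in the bag equal $(x_0,0)$. Otherwise choose a pair $i$ uniformly, draw $\theta\sim\Pi_{\iota_i}$, and draw the instances on that pair according to $\theta$. Because the set is shattered, $R^*=(q/d')\sum_iR^*_{\iota_i}\le L$. A classifier with restrictions $g_i$ to the pairs has excess risk at least $(q/d')\sum_i(R_{\iota_i}(g_i)-R^*_{\iota_i})$.

An observed bag reveals its pair. Given the pair and the two counts, the order of the features is uniform under every $\iota$. Hence, if $\iota$ and $\iota'$ differ in one coordinate, the laws of the data have squared Hellinger distance at most $qK/d'\le\frac14$. Their total variation distance is then at most $\frac12$. By (b), the two expected excess risks on that pair sum to at least $\Delta/2$. Averaging over $\iota$ gives $\cE(L)\ge q\Delta/4$.
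\end{proof}

The first construction perturbs a population in which the labels are pure noise.

\begin{alemma}\label{lem:noisy}
If $d\ge3$ and $L>0$, then $\cE(L)\gtrsim\min\{L,\sqrt{Ld/N}\}$.
\end{alemma}

\begin{proof}
Fix a smooth $\Psi$, supported in the interior of $\Theta$, with $\int\Psi=1$. Let $\tau$ attain the minimum in \eqref{eq:N}, and let $\Pi_\pm$ have densities $|\Theta|^{-1}\pm\varepsilon\sigma_\tau[\Psi]$ on $\Theta$. By \eqref{eq:moments} these integrate to $1$. They are at least $1/(2|\Theta|)$ whenever $\varepsilon\le\varepsilon_0$, a universal constant in $(0,1]$.

The map $\theta\mapsto(p_{10},p_{01},p_{11})$ preserves volume, so each cell has mean $\frac14$ under the uniform law on $\Theta$. By \eqref{eq:moments}, under $\Pi_\pm$ the cells $11$ and $00$ have mean $\frac14\pm(1-\tau)\varepsilon$, and the other two have mean $\frac14\mp(1-\tau)\varepsilon$. So (a) and (b) of Lemma~\ref{lem:assouad} hold with $\ell=\frac12$ and $\Delta=2\varepsilon$.

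The function $\cL^*\Psi$ is bounded. Thus \eqref{eq:key} gives $|Q_k^+-Q_k^-|\lesssim\varepsilon|1/k-\tau|\,Q_k^+$ at every pair of counts. By \eqref{eq:hell}, (c) holds with $K=C\varepsilon^2N$. Take $\varepsilon=\varepsilon_0\min\{1,\sqrt{d/(LN)}\}$.
\end{proof}

The second construction is more delicate. It gives a population in which $Y=X$ with high probability, and one in which $Y=1-X$ with high probability, that are hard to tell apart.

\begin{alemma}\label{lem:clean}
There is a universal $t_0\in(0,\frac12)$ with the following property. For all $0<t\le t_0$ and $0\le\tau\le t$, there are $\Pi_\pm$ that satisfy (a) and (b) of Lemma~\ref{lem:assouad} with $\ell=C\sqrt t$ and $\Delta=\frac12$, and such that
\[
H^2(Q_k^+,Q_k^-)\lesssim\min\Big\{1,\frac{(1/k-\tau)^2}{t^2}\Big\}\qquad\text{for all }k\ge1 .
\]
\end{alemma}

\begin{proof}
Write $t=\kappa\delta^2$, where $\kappa\le1$ is a small universal constant. In Steps 1--5 we assume $\delta\le\frac1{10}$, and the constants $C$ depend on neither $\kappa$ nor $\delta$. We choose $\kappa$ to meet three smallness requirements below, and then choose $t_0$.

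The idea is to make $\sigma_\tau[\Psi]$ vanish away from the boundary of $\Theta$. Its positive and negative parts then lie mainly near opposite ends of the range of $c$.

\emph{Step 1: a profile with controlled derivatives.}
Let $\omega(x)=(1+|x|)^{-3}$. There are a smooth function $\phi$ and a constant $A\ge1$ with
\begin{equation}\label{eq:phi}
\phi\ge\omega,\qquad|\phi^{(l)}|\le A^{l+1}\omega\quad\text{for all }l\ge0 .
\end{equation}
To see this, take a nonzero Schwartz function $\zeta_1\ge0$ whose Fourier transform has compact support. Take a real Schwartz function $\zeta_2$ whose Fourier transform equals $1$ on that support, so that $\zeta_1=\zeta_1*\zeta_2$. We have
\[
(1+|y|)^{-3}\le\omega(x-y)/\omega(x)\le(1+|y|)^3 .
\]
So a suitable multiple $\phi$ of $\omega*\zeta_1$ satisfies $\omega\le\phi\le C\omega$. Also $\phi^{(l+1)}=\phi^{(l)}*\zeta_2'$. Induction gives \eqref{eq:phi} for any $A\ge\max\{1,C,\int|\zeta_2'(y)|(1+|y|)^3dy\}$.

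\emph{Step 2: an exact solution of the adjoint equation.}
Put $x=(\mu-\frac12)/\delta$ and $y=(\nu-\frac12)/\delta$, and define
\[
W=\delta^{-2}\omega(x)\omega(y),\qquad\varphi_l=\delta^{-2-2l}\phi^{(l)}(x)\phi^{(l)}(y).
\]
Then $\iint W\,d\mu\,d\nu=1$ and $\partial_\mu\partial_\nu\varphi_l=\varphi_{l+1}$. Let
\[
\varphi=\sum_{l\ge0}a_l(-c)^l\varphi_l,\qquad a_0=1,\qquad a_{l+1}=\frac{\tau a_l}{(l+1)(1+(l+2)\tau)} .
\]
We have $0\le a_l\delta^{-2l}\le\kappa^l/l!$. By \eqref{eq:phi}, for $|c|\le1$ the $l$th term is at most $A^2(\kappa A^2)^lW/l!$ in absolute value. The differentiated series converge in the same way, and $\varphi_0\ge W$. For small $\kappa$ and $|c|\le1$ we therefore have
\begin{equation}\label{eq:varphi}
\varphi\ge W/2,\qquad|\partial_\mu^i\partial_\nu^{i'}\partial_c^{i''}\varphi|\le C\delta^{-i-i'}W\quad\text{for }i+i'+i''\le2 .
\end{equation}
The same upper bounds hold for $\varphi_0$. In $\partial_c\varphi+\tau\cL^*\varphi$, the coefficient of $(-c)^l\varphi_{l+1}$ is $\tau a_l-(l+1)(1+(l+2)\tau)a_{l+1}=0$. Hence
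\begin{equation}\label{eq:adjoint}
\partial_c\varphi+\tau\cL^*\varphi=0 .
\end{equation}

\emph{Step 3: the two mixing laws.}
Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\[
\chi=\prod_{i,i'\in\{0,1\}}\chi_0(p_{ii'}/\delta),\qquad B=\{\theta\in\Theta:\ \min_{i,i'}p_{ii'}\le\delta\}.
\]
Then $\chi=0$ outside $\Theta$ and $\chi=1$ on $\Theta\setminus B$. Its first and second derivatives are bounded by $C\delta^{-1}\one_B$ and $C\delta^{-2}\one_B$, respectively. For fixed $(\mu,\nu)$, the section of $B$ has length at most $2\delta$, so $\int_BW\le2\delta$.

By the product rule, $-\partial_c\chi=\chi_+-\chi_-$. Here $\chi_+\ge0$ collects the two terms that differentiate the factors for $p_{01}$ and $p_{10}$, and $\chi_-\ge0$ comes from the factors for $p_{00}$ and $p_{11}$. Both vanish outside $B$, and $\int\chi_\pm\,dc\le2$ for every $(\mu,\nu)$. If $|x|,|y|\le1$, then $\chi=1$ at $c=0$, so $\int\chi_\pm\,dc\ge1$. It follows that $\int\varphi\chi_\pm\asymp1$.

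Take $\Psi=\chi\varphi$. By \eqref{eq:adjoint},
\[
\sigma_\tau[\Psi]=\varphi\chi_+-\varphi\chi_-+J,\qquad J=-\tau\big(\cL^*(\chi\varphi)-\chi\cL^*\varphi\big).
\]
Every term of $J$ contains a derivative of $\chi$. So \eqref{eq:varphi} gives $|J|\le C\tau\delta^{-2}W\one_B\le W\one_B$ for small $\kappa$. Define
\begin{equation}\label{eq:f}
f_\pm=\varphi\chi_\pm+W\one_B\pm J/2\ \ge\ \tfrac12W(\chi_\pm+\one_B).
\end{equation}
Then $f_+-f_-=\sigma_\tau[\Psi]$. By \eqref{eq:moments}, $f_+$ and $f_-$ have the same integral $\mathfrak m$, and $\mathfrak m\asymp1$. Let $\Pi_\pm$ have densities $f_\pm/\mathfrak m$.

\emph{Step 4: the risks.}
Where $\chi_+>0$, we have $\min\{p_{01},p_{10}\}\le\delta$. Since $p_{10}-p_{01}=\mu-\nu$, it follows that $p_{01}+p_{10}\le\delta(2+|x|+|y|)$ there. The function $\omega$ has a finite first moment, and the remaining part $W\one_B+J/2$ of $f_+$ has mass at most $3\delta$. Hence $\Pr(Y\ne X)\le\ell:=C\delta$ under $\Pi_+$. In the same way, using $p_{11}-p_{00}=\mu+\nu-1$, we get $\Pr(Y=X)\le\ell$ under $\Pi_-$. This proves (a).

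By \eqref{eq:moments}, $X$ has the same law under $\Pi_+$ and $\Pi_-$. So for every $g$,
\[
R_+(g)+R_-(g)\ge\Pr(g(X)\ne X)+\Pr(g(X)=X)-2\ell=1-2\ell .
\]
Thus (b) holds with $\Delta=1-4\ell$.

\emph{Step 5: the Hellinger distance.}
If $1/k>2t$, then $|1/k-\tau|\ge t$, and the bound $H^2\le2$ suffices. Let $1/k\le2t=2\kappa\delta^2$, and fix a pair of counts. Since $|\cL^*\Psi|\le C\delta^{-2}W\one_\Theta$, \eqref{eq:key} gives
\begin{equation}\label{eq:diff}
|Q_k^+-Q_k^-|\le C\,\frac{|1/k-\tau|}{\delta^2}\int_\Theta F_kW .
\end{equation}
The last integral extends over all of $\Theta$, whereas $\Pi_\pm$ live on $B$. To compare them, we use the equation for $F_k$ a second time. Let $\Psi_1=c\chi\varphi_0$. By \eqref{eq:key}, $\int F_k\,\sigma_{1/k}[\Psi_1]=0$. As $\varphi_0$ does not depend on $c$, this reads
\[
\int F_k\chi\varphi_0=\int F_k\,c\,\varphi_0(\chi_+-\chi_-)-\frac1k\int F_k\,\cL^*\Psi_1 .
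\]
Now use $F_k\ge0$ on $\Theta$, $W\le\varphi_0\le CW$, $|\cL^*\Psi_1|\le C\delta^{-2}W\one_\Theta$ and $\one_\Theta\le\chi+\one_B$. We obtain
\[
\int_\Theta F_kW\le C\int F_kW(\chi_++\chi_-+\one_B)+C\kappa\int_\Theta F_kW .
\]
For small $\kappa$ the last term can be absorbed on the left. Then \eqref{eq:f} gives $\int_\Theta F_kW\le C(Q_k^++Q_k^-)$. Inserting this in \eqref{eq:diff} and using \eqref{eq:hell}, we find
\[
H^2(Q_k^+,Q_k^-)\le C(1/k-\tau)^2/\delta^4\le C(1/k-\tau)^2/t^2 .
\]
Together with $H^2\le2$, this is the claimed bound.

Finally, fix $\kappa$ as required in Steps 2, 3 and 5. Choose $t_0$ so that $t\le t_0$ implies $\delta\le\frac1{10}$ and $\ell\le\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $L=0$. Apply Lemma~\ref{lem:assouad} with $\Pi_+$ and $\Pi_-$ the point masses at $p_{01}=1$ and at $p_{00}=1$. Then $\ell=0$, $\Delta=1$ and $K=2n$. So $\cE(0)\gtrsim\min\{1,d/n\}$, which is at least $\rho(0,d)$ by \eqref{eq:Ifacts}.

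Now let $L>0$. We claim that for every $0<t\le\frac12$,
\begin{equation}\label{eq:everyt}
\cE(L)\gtrsim\min\Big\{1,\frac L{\sqrt t},\frac d{I(t)}\Big\}.
\end{equation}
For $t\le t_0$, this follows from Lemmas~\ref{lem:assouad} and~\ref{lem:clean}, with $\tau$ attaining the minimum in \eqref{eq:I}. For $t>t_0$, we have $I(t)\ge N$. The right side is then at most $C\min\{L,d/N\}\le C\min\{L,\sqrt{Ld/N}\}$, and Lemma~\ref{lem:noisy} applies.

The function $t\mapsto LI(t)-d\sqrt t$ is continuous, and it is positive near $0$. If it vanishes at some $t\le\frac12$, then $L/\sqrt t=d/I(t)$, and \eqref{eq:everyt} gives
\[
\cE(L)\gtrsim\min\{1,\ L/\sqrt t+d/I(t)\}\ge\rho(L,d).
\]
Otherwise it is positive at $t=\frac12$. By \eqref{eq:Ifacts}, this implies $d/N\le6L$. Then Lemma~\ref{lem:noisy} gives $\cE(L)\gtrsim\sqrt{Ld/N}+d/N\ge\rho(L,d)$.

The remaining statements follow from Theorem~\ref{thm:upper}, because $\rho$ is nondecreasing in $L$ and $\rho(1,d)\asymp\min\{1,\sqrt{d/N}\}$.
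\end{proof}

\begin{remark}
The risks and the laws of the data depend on $\Pi_\pm$ only through finitely many polynomial moments. By Carath\'eodory's theorem, $\Pi_\pm$ can be replaced by finitely supported measures with the same moments. Theorem~\ref{thm:lower} therefore also holds for the finite mixtures considered by \citet{yu}, with no bound on the number of components.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
In both parts, $u_j\in[\frac1{2k},\frac1k]$. By \eqref{eq:Ifacts}, $I(t)=n$ for $t\le\frac1{4k}$, and $I\le n$ always. So the infimum in \eqref{eq:rho} over $t<1/k$ is of order $\sqrt kL+d/n$. For $t\ge1/k$, the truncation in \eqref{eq:I} is inactive and the mean of the $u_j$ is an admissible $\tau$, so $I(t)=N/t^2$. If $N=0$, this proves (i).

For (ii), the case $L=0$ is immediate. Let $L>0$, $x=d/N$ and $t_*=(L/x)^{2/5}$. For all $t>0$ we have $L/\sqrt t+xt^2\ge L^{4/5}x^{1/5}$. Hence every candidate in \eqref{eq:rho} other than $1$ is at least $d/n$, and is also at least one of the three terms in the inner minimum. This gives the lower bound.

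For the upper bound, note that the three terms are $L\sqrt k$, $Lt_*^{-1/2}$ and $Lt_*^{-5/4}$.
\begin{itemize}
\item If $t_*\le1/k$, the first is the smallest, and we take $t=1/(4k)$.
\item If $1/k\le t_*\le\frac12$, the second is the smallest, and we take $t=t_*$.
\item If $t_*>\frac12$, the third is the smallest up to a constant. Here $x\lesssim L$, so the second entry of \eqref{eq:rho} is of order $\sqrt{Lx}$.\qedhere
\end{itemize}
\end{proof}

\end{document}
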